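# Regularization and Truncated Iteration with a Single Penalty: A Müntz Condition on Sumsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fleming and Santos represented each iterate of a Landweber-type method as a Tikhonov solution, with a penalty that changes with the stopping index. We ask which sets of indices can share one quadratic penalty, possibly depending on the data, when only the regularization parameter varies. We assume a symmetric positive definite preconditioner, a positive injective iteration operator, the same data norm in both methods, and iterates that are not collinear. An infinite set $K$ of indices can share a penalty, for some compact operator and some data, if and only if $\sum_{m\in K+K}1/m<\infty$. Thus the cubes can and the squares cannot. When the series diverges, sharing occurs exactly for two explicit families of noncompact problems. For a matrix of rank $n\ge2$, one penalty yields at most $2n$ iterates and at most $n+2$ consecutive ones, and the second bound is attained.

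## 1. INTRODUCTION

Let $A:X\to Y$ be a bounded operator between real Hilbert spaces, and consider the equation

$$Ax=b. \tag{1.1}$$

When $A$ is compact, or is a discretization of a compact operator, the solution of (1.1) has to be stabilized. Tikhonov's method does this by minimizing

$$F_\alpha(x)=\|Ax-b\|_P^2+\alpha\|L(x-a)\|^2, \tag{1.2}$$

where $\|y\|_P^2=\langle P^{-1}y,y\rangle$. The operator $L$ and the vector $a$ are fixed first. As $\alpha$ varies, the minimizers trace a *Tikhonov path*.

One may instead run the iteration

$$x^{k+1}=x^k+MA^*P^{-1}(b-Ax^k),\qquad k=0,1,2,\dots, \tag{1.3}$$

and stop early. Here $M$ and $P$ are bounded positive self-adjoint operators with bounded inverses. The index $k$ now plays the part of $1/\alpha$.

Fleming [7] proved that the two procedures give the same solutions for matrices of full rank, and Santos [12] removed the rank assumption. Later versions cover gradient flow [1] and variable step sizes [14]. In all of these results the penalty is constructed anew for each stopping time. They therefore do not say whether choosing $k$ in (1.3) amounts to choosing $\alpha$ in one functional (1.2).

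In this paper we find the limits of that stronger equivalence. Call a set $K$ of indices *admissible* if the iterates $x^k$, $k\in K$, lie on one Tikhonov path. We let $L$ and $a$ depend on $A$, $b$, and $K$, and $L$ may be singular or unbounded. We assume that the iteration operator is positive and injective and that the iterates are not collinear.

Our main result is that an infinite set $K$ is admissible for some problem with compact $A$ if and only if

$$\sum_{m\in K+K,\ m>0}\frac1m<\infty,\qquad K+K=\{j+k:\ j,k\in K\}. \tag{1.4}$$

If (1.4) fails, we determine all problems for which $K$ is admissible, and for these the whole iteration lies on one path. For matrices we obtain the largest possible number of consecutive iterates on a path. We also give a lower bound for approximate equivalence when the squared residual decays like $k^{-\beta}$ with $\beta\ne1$.

Other relations between the two paths are known. They are compared by inequalities in [1, 15], and weighted averages of iterates are related to ridge solutions in [9]. The work closest to our question is that of Qian and Qian [11], who give geometric conditions under which finitely many iterates share a convex penalty. Their penalty is not required to be quadratic, and the obstruction found here comes from that requirement.

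Section 2 turns admissibility into an identity for moments and constructs an infinite quadrature rule. The main results are proved in Section 3.

## 2. PRELIMINARY RESULTS

Replace $A$, $x$, and $b$ by $P^{-1/2}AM^{1/2}$, $M^{-1/2}(x-x^0)$, and $P^{-1/2}(b-Ax^0)$. This preserves compactness and the class of Tikhonov paths, so we may take $P=I$, $M=I$, and $x^0=0$. The component of $b$ in the null space of $A^*$ affects neither method, and we remove it. With $G=I-AA^*$ we have

$$r^k:=b-Ax^k=G^kb,\qquad x^k=A^*(I+G+\dots+G^{k-1})b. \tag{2.1}$$

Throughout, a *problem* is a pair $(A,b)$, normalized in this way, that satisfies two conditions:

- (a) $G$ is positive semidefinite and injective.
- (b) $b$ is nonzero and is not an eigenvector of $G$.

Condition (a) holds if $\|A\|<1$. For matrices it is the condition under which the penalty in [12, (3.11)–(3.12)] is positive definite for every $k$; convergence alone does not ensure this for odd $k$. Condition (b) says that the iterates are not collinear. Collinear iterates all lie on the path with $L=I$ and $a=0$.

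Let $\mu$ be the spectral measure of $G$ associated with $b$. It is a finite positive measure on $(0,1)$ and is not a point mass. Its moments

$$s_m=\int t^m\,d\mu(t)$$

decrease strictly to zero, and $\langle r^j,r^k\rangle=s_{j+k}$. If $A$ is compact, then $\mu$ is purely atomic and its atoms can accumulate only at 1.

Every finite positive measure on $(0,1)$ with at least two points in its support arises from a problem, namely the *model problem*

$$X=Y=L^2(\mu),\qquad (Af)(t)=(1-t)^{1/2}f(t),\qquad b=1. \tag{2.2}$$

In (1.2), $L$ may be any linear map from a subspace $D\subset X$ into a Hilbert space, and the minimum is taken over $a+D$. We use the parameter $\tau=1/\alpha$, and we count $a$ as the point of the path with $\tau=0$. A point $z$ of the path with parameter $\tau$ satisfies

$$\langle L(z-a),Lv\rangle=\tau\langle b-Az,Av\rangle\qquad\text{for all }v\in D. \tag{2.3}$$

For $\tau>0$ and $z\in a+D$, this condition is also sufficient.

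The first lemma expresses the familiar Loewner structure of Gram matrices of resolvents.

**LEMMA 2.1.** *Let $z_i$ be points of one Tikhonov path, with parameters $\tau_i$. Put $y_i=b-Az_i$ and $g_{ij}=\langle y_i,y_j\rangle$. There are numbers $\varphi_i$ such that*

$$(\tau_i-\tau_j)g_{ij}=\varphi_i-\varphi_j. \tag{2.4}$$

*Consequently, for any indices $o,i,j$,*

$$(\tau_i-\tau_o)(g_{oi}-g_{ij})=(\tau_j-\tau_o)(g_{oj}-g_{ij}). \tag{2.5}$$

*Moreover, $\|y_i\|<\|y_j\|$ implies $\tau_i>\tau_j$.*

*Proof.* Put $\varphi_i=\tau_i\langle y_i,b-Aa\rangle$. Taking $z=z_i$ and $v=z_j-a$ in (2.3) gives

$$\langle L(z_i-a),L(z_j-a)\rangle=\varphi_i-\tau_ig_{ij}.$$

The left side is symmetric in $i$ and $j$, which proves (2.4). Writing $\varphi_i-\varphi_j=(\varphi_i-\varphi_o)-(\varphi_j-\varphi_o)$ gives (2.5).

Equation (2.3) also yields

$$0\le 2\|L(z_i-z_j)\|^2=(\tau_i-\tau_j)(\|y_j\|^2-\|y_i\|^2)-(\tau_i+\tau_j)\|y_i-y_j\|^2.$$

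If $y_i\neq y_j$, the two points cannot both equal $a$, so $\tau_i+\tau_j>0$. The last assertion follows. ■

Our positive results use penalties of the type considered in [12]. We say that $K$ is *properly admissible*, with parameters $\tau_k\ge0$, if there is a bounded, positive, injective self-adjoint operator $Q$ such that

$$x^k=\tau_kQA^*r^k,\qquad k\in K. \tag{2.6}$$

Then (2.3) holds with $a=0$ and $L=Q^{-1/2}$, so $K$ is admissible.

**LEMMA 2.2.** *Suppose that the spectral measures of two problems give the same integrals to the polynomials*

$$\frac{(1-t^j)(1-t^k)}{1-t},\qquad (1-t^j)t^k,\qquad (1-t)t^{j+k},\qquad j,k\in K. \tag{2.7}$$

*If $K$ is properly admissible for the first problem, then it is properly admissible for the second, with the same parameters.*

*Proof.* By (2.1), these integrals are $\langle x^j,x^k\rangle$, $\langle x^j,A^*r^k\rangle$, and $\langle A^*r^j,A^*r^k\rangle$. Let $Z_1$ and $Z_2$ be the closed spans of the vectors $x^k$ and $A^*r^k$, $k\in K$, in the two problems. There is a unitary map $U:Z_1\to Z_2$ that matches corresponding vectors.

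Let $Q_1$ satisfy (2.6) for the first problem, and let $\Pi$ be the orthogonal projection onto $Z_1$. Define $Q_2=U\Pi Q_1U^*$ on $Z_2$ and $Q_2=I$ on $Z_2^\perp$. This operator is bounded and self-adjoint, $\langle Q_2z,z\rangle>0$ for $z\ne0$, and it satisfies (2.6) for the second problem. ■

**LEMMA 2.3.** *Let $\nu$ be a nonzero finite positive measure on $(0,1)$, and let $p$ be the largest point of its support in $[0,1]$. For every polynomial $f$, as $k\to\infty$,*

$$\frac{\int ft^k\,d\nu}{\int t^k\,d\nu}\to f(p),\qquad \Big(\int t^k\,d\nu\Big)^{1/k}\to p.$$

*Proof.* For small $\varepsilon>0$, the integral $\int t^kd\nu$ lies between positive constant multiples of $(p-\varepsilon)^k$ and $p^k$. The interval $(0,p-2\varepsilon]$ contributes only $O((p-2\varepsilon)^k)$. Both limits follow. ■

We shall use three classical facts. In sums of reciprocals, the index 0 is always omitted.

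- **(F1)** If the bases $\rho_l>0$ are distinct, a nontrivial real sum $\sum_l p_l(z)\rho_l^z$ with polynomial coefficients has fewer than $\sum_l(1+\deg p_l)$ real zeros. If the coefficients are constants, listed in the order of the bases, the number of real zeros counted with multiplicity is at most their number of sign changes [10, Part V].

- **(F2)** A bounded holomorphic function on a right half plane is zero if it vanishes on a set of positive integers whose reciprocals have a divergent sum. This is Blaschke's theorem, as used in the standard proof of Müntz's theorem [2, Section 2.5].

- **(F3)** Let $\Lambda$ be a set of nonnegative integers with $\sum_{m\in\Lambda}1/m<\infty$, and let $\xi,\rho\in(0,1)$. There is a constant $C$ such that $|c_m|\rho^m\le C\int_\xi^1|F|\,dt$ for all polynomials $F=\sum_{m\in\Lambda}c_mt^m$ and all $m$. See [8]; the estimate goes back to Clarkson and Erdős [5] and Schwartz [13].

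**LEMMA 2.4.** *Let $\Lambda$ be as in (F3), with $0,1\in\Lambda$. Let $E$ be the space of polynomials $f$ such that all exponents of $(1-t)f$ belong to $\Lambda$. There is a purely atomic probability measure $\mu$ on $(0,1)$, with infinitely many atoms that accumulate only at 1, such that*

$$\int f\,d\mu=\int_0^1f\,dt\qquad\text{for all }f\in E. \tag{2.8}$$

*Proof.* Apply (F3) to $F=(1-t)f$ with $\xi<\rho<1$. Summing over $m$ bounds $|F|+|F'|$ on $[0,\xi]$ by a constant multiple of $\int_\xi^1|F|\,dt$. Hence

$$\max_{[0,\xi]}|f'|\le C_\xi\int_\xi^1|f|\,dt,\qquad f\in E. \tag{2.9}$$

Put $\xi_n=1-2^{-n}$. We construct measures $\pi_n+h_n\,dt$ satisfying (2.8), where $\pi_n$ consists of finitely many positive atoms in $(0,\xi_n)$, and the density $h_n$ is defined on $[\xi_n,1]$ and satisfies

$$|h_n-1|\le\tfrac12-2^{-n-1}.$$

Since $1\in E$, these are probability measures. We start with $\pi_0=0$ and $h_0=1$.

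Given $\pi_n$ and $h_n$, divide $[\xi_n,\xi_{n+1}]$ into finitely many intervals of length at most $\delta$, and move the mass of each to its midpoint. Adding these atoms to $\pi_n$ defines $\pi_{n+1}$. The integral of $f$ changes by a linear functional $\ell(f)$, and (2.9) gives

$$|\ell(f)|\le\delta\,C_{\xi_{n+1}}\int_{\xi_{n+1}}^1|f|\,dt,\qquad f\in E.$$

Choose $\delta$ so that $\delta C_{\xi_{n+1}}\le2^{-n-2}$. By the Hahn–Banach theorem there is a function $g$ with $|g|\le2^{-n-2}$ such that $\ell(f)=\int_{\xi_{n+1}}^1fg\,dt$ on $E$. Setting $h_{n+1}=h_n-g$ on $[\xi_{n+1},1]$ completes the step.

The measures $\pi_n$ increase to a measure $\mu$ of the required kind. Since $\int_{\xi_n}^1|f|h_n\,dt\to0$, it satisfies (2.8). ■

## 3. EQUIVALENCE WITH A SINGLE PENALTY

We first show that an infinite admissible set, however sparse, forces the form of the moments at its pairwise sums.

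**THEOREM 3.1.** *Let $K$ be an infinite admissible set for a problem with spectral measure $\mu$, and let $q\in(0,1]$ be the largest point of the support of $\mu$. There are constants $w>0$ and $c$, with $c>0$ if $q<1$, such that*

$$s_m=\begin{cases}\dfrac{w}{m+c}&\text{if }q=1,\\[3mm] \dfrac{wq^m}{1-cq^m}&\text{if }q<1,\end{cases} \tag{3.1}$$

*whenever $m$ is the sum of two distinct elements of $K$.*

*Proof.* Let $o=\min K$. Subtract $o$ from every index and $\tau_o$ from every parameter, discard the index 0, and replace $\mu$ by $t^{2o}\mu$. This shifts the moments by $2o$, which changes neither $q$ nor the form of (3.1). By Lemma 2.1, the new parameters are positive and strictly increasing, and

$$\tau_k(s_k-s_{j+k})=\tau_j(s_j-s_{j+k}),\qquad j,k\in K. \tag{3.2}$$

We must prove (3.1) on the new set $K$ and at sums of two distinct elements of it. All limits below are taken as $k\to\infty$ in $K$.

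Write $[j]_t=1+t+\dots+t^{j-1}$. Lemma 2.3, applied to $(1-t)\mu$ and the polynomial $[j]_t$, gives

$$\frac{s_k-s_{j+k}}{s_k-s_{k+1}}\to[j]_q.$$

The right side of (3.2) tends to $\tau_js_j$. Therefore $\tau_k(s_k-s_{k+1})\to\tau_js_j/[j]_q$, and this quotient is independent of $j$. After rescaling the parameters, we have

$$\tau_j=\frac{[j]_q}{s_j},\qquad(\tau_k-\tau_j)s_{j+k}=[k]_q-[j]_q. \tag{3.3}$$

*Suppose first that $q=1$.* Then (3.3) can be written as

$$\frac{k}{s_k}\int\frac{1-t^j}{j}\,t^k\,d\mu=1-\frac{s_{j+k}}{s_j}. \tag{3.4}$$

Take $i<j$ in $K$. There is a polynomial $f$ with

$$\frac{1-t^i}{i}-\frac{1-t^j}{j}=(1-t)^2f(t),\qquad f(1)=\frac{j-i}{2}.$$

Put $\nu=(1-t)^2\mu$. Subtracting (3.4) for $j$ from (3.4) for $i$ and dividing by $s_k$, we get

$$\frac{k}{s_k^2}\int ft^k\,d\nu=\frac{s_{j+k}}{s_k}\,\frac1{s_j}-\frac{s_{i+k}}{s_k}\,\frac1{s_i}.$$

Lemma 2.3, applied to both $\mu$ and $\nu$, now shows that

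$$\frac{k}{2s_k^2}\int t^k\,d\nu\to\frac{1/s_j-1/s_i}{j-i}.$$

The left side involves neither $i$ nor $j$. Hence $1/s_j$ is an affine function of $j\in K$, and its slope is positive. This is (3.1) on $K$. It follows that $\tau_k-\tau_j=(k-j)(j+k+c)/w$, so (3.3) gives (3.1) at $j+k$ for $j\ne k$.

*Suppose now that $q<1$.* Rearranging (3.3), we obtain

$$(1-q^k)\,\frac{q^js_k-s_{j+k}}{q^ks_k}=(1-q^j)\Big(1-\frac{q^{-k}s_{j+k}}{s_j}\Big). \tag{3.5}$$

Put $w=\mu(\{q\})$ and $\nu=(q-t)\mu$. Since $\mu$ is not a point mass, $\nu\neq0$ and $s_j>wq^j$. Let $p$ be the largest point of the support of $\nu$, and let $f_j$ be the polynomial $(q^j-t^j)/(q-t)$. Then

$$q^js_k-s_{j+k}=\int f_jt^k\,d\nu.$$

By dominated convergence, $q^{-k}s_{j+k}\to wq^j$. Thus (3.5) and Lemma 2.3 give

$$\frac{\int t^k\,d\nu}{q^ks_k}\to\gamma:=\frac{(1-q^j)(1-wq^j/s_j)}{f_j(p)}. \tag{3.6}$$

The limit is finite and positive, and it is independent of $j$. Taking $k$th roots in (3.6), we find that $p=q^2$. In particular, $q$ is isolated in the support of $\mu$, so $w>0$.

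Since $f_j(q^2)=q^j(1-q^j)/(q-q^2)$, the definition of $\gamma$ becomes

$$1-\frac{wq^j}{s_j}=cq^j,\qquad c=\frac{\gamma}{q-q^2}>0.$$

This is (3.1) on $K$. It follows that

$$w(1-q)(\tau_k-\tau_j)=(q^j-q^k)(q^{-j-k}-c),$$

and (3.3) again gives (3.1) at $j+k$ for $j\neq k$. ■

The sequences (3.1) generate the generalized Hilbert matrices and their $q$-analogues (see [3]). With continuous indices, (2.4) for $g_{jk}=s_{j+k}$ is an addition formula of the kind solved by Braden and Buchstaber [4] in the class of analytic functions. Here the equation is available only on $K\times K$, and the proof relies instead on the positivity of $\mu$.

**THEOREM 3.2.** *Suppose that $\sum_{m\in K+K}1/m=\infty$. Then $K$ is admissible for a problem if and only if its spectral measure is*

$$d\mu=w\,t^{c-1}\,dt,\qquad w,c>0, \tag{3.7}$$

*or*

$$\mu=w\sum_{i\ge1}c^{\,i-1}\delta_{q^i},\qquad w>0,\quad 0<c,q<1. \tag{3.8}$$

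*In these cases the set of all indices is properly admissible, with parameters given respectively by*

$$\tau_k=\frac{k(k+c)}{c^2}\qquad\text{and}\qquad\tau_k=\frac{(1-q^k)(1-cq^k)}{(1-c)^2q^k}. \tag{3.9}$$

*Proof.* Let $K$ be admissible, and let $S$ be the set of sums of two distinct elements of $K$. Then $\sum_{m\in S}1/m=\infty$. Indeed, $S$ contains a translate of all but one element of $K$. Convergence over $S$ would therefore imply convergence over $\{2k:k\in K\}$, and hence over $K+K$.

The function $\int t^z\,d\mu$ and the right side of (3.1), with $m$ replaced by $z$, are bounded and holomorphic on some right half plane. By Theorem 3.1 and (F2), they coincide there. Let $\tilde\mu$ be the measure in (3.7) or (3.8) formed with the constants of Theorem 3.1. For a large integer $N$, the measures $t^N\mu$ and $t^N\tilde\mu$ are finite and have the same moments. Hence $\mu=\tilde\mu$ on $(0,1)$. Finiteness of $\mu$ forces $c>0$ in (3.7) and $c<1$ in (3.8).

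For the converse, Lemma 2.2 allows us to work with the model problem (2.2). Consider Hardy's averaging operator and its adjoint,

$$(Cf)(t)=\frac1{\mu((0,t])}\int_{(0,t]}f\,d\mu,\qquad (C^*f)(t)=\int_{[t,1)}\frac{f(u)}{\mu((0,u])}\,d\mu(u).$$

For (3.7), $C$ is bounded by Hardy's inequality, after the substitution $u=t^c$. For (3.8), $C=(1-c)\sum_{l\ge0}c^lT^l$, where $(Tf)(t)=f(qt)$ and $\|T\|\le c^{-1/2}$, so $C$ is again bounded.

Let $k\ge1$. For (3.7), direct integration gives

$$Ct^k=\frac{c}{k+c}\,t^k,\qquad C^*t^k=\frac ck\,(1-t^k).$$

For (3.8), summing geometric series gives

$$Ct^k=\frac{1-c}{1-cq^k}\,t^k,\qquad C^*t^k=\frac{(1-c)q^k}{1-q^k}\,(1-t^k).$$

In both cases,

$$\tau_k\,C^*C\,t^k=1-t^k, \tag{3.10}$$

and this also holds for $k=0$.

Define $Bf$ by applying the formula for $C$ to $(1-t)^{-1/2}f$. For (3.8) this multiplier is bounded, and so is $B$. For (3.7), we have $|Bf|\le\sqrt2\,C|f|$ on $(0,\frac12]$. On $(\frac12,1)$, the Cauchy–Schwarz inequality bounds $|Bf(t)|^2$ by a constant multiple of $\|f\|^2\log\frac2{1-t}$, which is integrable. So $B$ is bounded in this case too. It is injective, because a function whose integrals over all intervals $(0,t]$, $t<1$, vanish is zero almost everywhere.

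Put $Q=B^*B$. By Fubini's theorem, $B^*=(1-t)^{-1/2}C^*$. Since $A^*r^k=(1-t)^{1/2}t^k$, equation (3.10) gives

$$\tau_kQA^*r^k=(1-t)^{-1/2}(1-t^k)=x^k.$$

This is (2.6). ■

We can now prove the main result.

**THEOREM 3.3.** *For an infinite set $K$ of nonnegative integers, the following are equivalent:*

1. *$K$ is admissible for some problem with compact $A$.*
2. *$K$ is properly admissible, with $\tau_k=k(k+1)$, for some problem with compact injective $A$.*
3. *$\sum_{m\in K+K}1/m<\infty$.*

*Proof.* Clearly 2 implies 1. The measure (3.7) has no atoms, and the atoms of (3.8) accumulate at 0. Neither can come from a compact operator, so 1 implies 3 by Theorem 3.2.

Assume 3. Put $K_0=K\cup\{0\}$ and $\Lambda=K_0+K_0+\{0,1,2\}$. Since $K+K$ contains a translate of $K$, we have $\sum_{m\in\Lambda}1/m<\infty$. Let $\mu$ be the measure of Lemma 2.4. In its model problem, $A$ is diagonal with positive entries tending to zero, so it is compact and injective.

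The polynomials (2.7) belong to the space $E$ of Lemma 2.4. Their integrals with respect to $\mu$ therefore equal those with respect to Lebesgue measure, which is (3.7) with $w=c=1$. Theorem 3.2 and Lemma 2.2 give 2. ■

The cubes satisfy (1.4), because $\sum_{i,j\ge1}(i^3+j^3)^{-1}<\infty$. The squares do not: their sumset contains every prime congruent to 1 modulo 4, and the reciprocals of these primes have a divergent sum. Thus $x^1,x^8,x^{27},\dots$ can share a penalty in a compact problem, whereas $x^1,x^4,x^9,\dots$ cannot. Both sets satisfy $\sum_{k\in K}1/k<\infty$, so the classical Müntz condition on $K$ does not distinguish them.

The next theorem shows that the obstruction persists when small errors are allowed. Its hypothesis describes the power decay of the residual that is typical of mildly ill-posed problems. The exponent $\beta=1$ has to be excluded because of (3.7).

**THEOREM 3.4.** *For every $\beta>0$ with $\beta\ne1$ there is an $\varepsilon>0$ with the following property. If $m^\beta s_m\to w\in(0,\infty)$, then for all large $k$, any four points $z_1,\dots,z_4$ of any one Tikhonov path satisfy*

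$$\max_{1\le i\le4}\frac{\|A(z_i-x^{ik})\|}{\|b-Ax^{ik}\|}>\varepsilon. \tag{3.11}$$

*Proof.* Use the notation of Lemma 2.1, and suppose that (3.11) fails. Then

$$|g_{ij}-s_{(i+j)k}|\le(2\varepsilon+\varepsilon^2)s_{2k},$$

so $k^\beta g_{ij}/w=(i+j)^{-\beta}+O(\varepsilon)+o(1)$, uniformly over all paths. For small $\varepsilon$ and large $k$ the norms $\|y_i\|$ are distinct, and hence so are the parameters. Multiplying (2.5), with $o=1$, over the pairs $(2,3)$, $(3,4)$, $(4,2)$, we obtain

$$(g_{12}-g_{23})(g_{13}-g_{34})(g_{14}-g_{24})-(g_{13}-g_{23})(g_{14}-g_{34})(g_{12}-g_{24})=0. \tag{3.12}$$

At $g_{ij}=(i+j)^{-\beta}$, the left side of (3.12) equals

$$\begin{aligned}\Phi(\beta)={}&-72^{-\beta}+75^{-\beta}+84^{-\beta}-100^{-\beta}-2\cdot105^{-\beta}\\&+2\cdot120^{-\beta}+126^{-\beta}-150^{-\beta}-168^{-\beta}+175^{-\beta}.\end{aligned}$$

The coefficients have five sign changes. The factored form shows that $\Phi$ vanishes to order at least three at 0, and substitution shows that $\Phi(1)=\Phi(-1)=0$. By (F1), there are no other real zeros.

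Thus $\Phi(\beta)\ne0$. The left side of (3.12) is homogeneous and continuous, so (3.12) is impossible when $\varepsilon$ is small, depending only on $\beta$, and $k$ is large. ■

We return to the matrices considered in [7, 12]. For these, $\mu$ has finitely many atoms, and their number is at most the rank of $A$.

**THEOREM 3.5.** *Suppose that $\mu$ consists of $n\ge2$ atoms. Then an admissible set has at most $2n$ elements and contains no arithmetic progression of length $n+3$.*

*Proof.* Subsets of admissible sets are admissible. Suppose, then, that $K$ is admissible and either has $2n+1$ elements or is a progression of length $n+3$. In both cases $|K|\ge n+3$.

Let $t_1<\dots<t_n$ be the atoms, with masses $w_i$, and put $t_{n+1}=1$. By (F1), the vectors $e_i=(t_i^k)_{k\in K}$, $1\le i\le n+1$, are independent. Let $V$ be their span, and let $V_0$ be the span of the first $n$. The matrix

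$$H=(s_{j+k})_{j,k\in K}=\sum_{i=1}^nw_ie_ie_i^{t}$$

has range $V_0$. With $\Delta=\operatorname{diag}(\tau_k)$, equation (2.4) reads

$$\Delta H-H\Delta=\varphi e_{n+1}^t-e_{n+1}\varphi^t. \tag{3.13}$$

For $z\perp V$, this gives $H\Delta z=(\varphi^tz)e_{n+1}$. Since $e_{n+1}\notin V_0$, both sides vanish, and so $\Delta z\perp V_0$. Therefore

$$\Delta V_0\subset V. \tag{3.14}$$

We claim that, on $K$,

$$\tau_k=\eta+\gamma\theta^k\qquad\text{or}\qquad\tau_k=\eta+\gamma k, \tag{3.15}$$

where $\theta>0$ and $\theta\ne1$. Necessarily $\gamma\neq0$, because the parameters are strictly increasing.

Suppose that $|K|=2n+1$. By (3.14), for each $i\le n$ the sequence $\tau_k$ is a linear combination of the sequences $(t_l/t_i)^k$, $1\le l\le n+1$. The expressions for $i=1$ and $i=n$ involve at most $2n+1$ distinct bases together, so they are identical by (F1). Every base in the first is at least 1. In the second, the only such bases are 1 and $1/t_n$. This proves (3.15) in this case.

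Suppose instead that $K$ is a progression of length $n+3$ with difference $d$. Restrict all vectors to its first $n+2$ points. The orthogonal complement of $V$ is then spanned by one vector $z$, which has no zero entry by (F1). Entrywise multiplication by a sequence $\sigma$ maps $V_0$ into $V$ exactly when $(\sigma_kz_k)\perp V_0$. Such sequences therefore form a space of dimension two. By (3.14), this space contains $1$, $\tau_k$, and $\tau_{k+d}$. Hence $\tau_{k+d}$ is an affine function of $\tau_k$, with positive slope by monotonicity. Solving this recurrence proves (3.15).

By (F1), the sequence $kt_1^k$ does not belong to $V$, so (3.14) excludes the second form in (3.15). For the first form, (3.14) and (F1) show that $\theta t_i\in\{t_1,\dots,t_{n+1}\}$ for every $i\le n$. Taking $i=1$ gives $\theta>1$, and then the ordering forces $\theta t_i=t_{i+1}$. Thus $\Delta e_i=\eta e_i+\gamma e_{i+1}$, and

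$$\Delta H-H\Delta=\gamma\sum_{i=1}^nw_i(e_{i+1}e_i^t-e_ie_{i+1}^t).$$

Choose $u_1,u_2$ with $u_i^te_l=\delta_{il}$ for $1\le l\le n+1$. Then $u_2^t(\Delta H-H\Delta)u_1=\gamma w_1\neq0$. But $n\ge2$, so both vectors are orthogonal to $e_{n+1}$. This contradicts (3.13). ■

**COROLLARY 3.6.** *For a problem with $A$ compact and $b$ in the range of $A$, every admissible set is finite.*

*Proof.* If $\mu$ has finitely many atoms, apply Theorem 3.5. Otherwise $q=1$. Writing $b=Ax$, we have

$$\sum_{m\ge0}s_m=\sum_{m\ge0}\langle(I-A^*A)^mA^*Ax,x\rangle\le\|x\|^2.$$

Since $s_m$ decreases, $ms_m\to0$. Hence (3.1) cannot hold for infinitely many $m$, and Theorem 3.1 gives the result. ■

The data in Theorem 3.3 must therefore lie outside the range of $A$, as noisy data generally do.

We finish by showing that the bound on progressions in Theorem 3.5 is attained for every $n\ge2$. For unrestricted sets of indices, it follows that the largest possible size lies between $n+2$ and $2n$. We do not determine its exact value for $n\ge3$.

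**EXAMPLE.** Consider the Gauss–Radau rule [6]

$$\int_0^1f\,dt=\sum_{i=1}^n\omega_if(t_i)+\omega f(1),$$

which is exact for polynomials of degree at most $2n$. Its nodes $t_i$ are distinct points of $(0,1)$, and its weights are positive. Put

$$A=\operatorname{diag}\big(\sqrt{1-t_i}\big),\qquad b=\big(\sqrt{\omega_i/t_i}\big)_{i=1}^n.$$

Then $s_m=1/m-\omega$ for $1\le m\le2n+1$. With $v_k=k^2A^tr^k$, we obtain

$$\langle x^j,v_k\rangle=k^2(s_k-s_{j+k})=\frac{jk}{j+k},\qquad j,k\ge1,\quad j+k\le2n+1. \tag{3.16}$$

For $j,k\le n$, this is the Gram matrix of the functions $kt^{k-1/2}$ in $L^2(0,1)$, so it is positive definite. Hence $v_1,\dots,v_n$ is a basis of $\mathbb R^n$, and the conditions $Qv_k=x^k$, $k\le n$, define a symmetric positive definite matrix $Q$. For $j\le n$, (3.16) also gives

$$\langle Qv_{n+1},v_j\rangle=\langle v_{n+1},x^j\rangle=\langle x^{n+1},v_j\rangle,$$

so $Qv_{n+1}=x^{n+1}$. By (2.6), for $k=1,\dots,n+1$ the Landweber iterate $x^k$ minimizes

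$$\|Ax-b\|^2+\frac1{k^2}\,x^tQ^{-1}x.$$

Together with the endpoint $x^0=0$, these are $n+2$ consecutive iterates on one Tikhonov path.
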